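# THE NUMBER OF PROCESSORS NEEDED TO CERTIFY A CONCAVE QUADRATIC GLOBAL MINIMUM BY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Phillips and Rosen minimize a concave quadratic function of $n$ nonlinear variables, plus a linear term, over a polytope by solving linear programs in parallel. Their worst case bound is exponential in $n$, yet their test problems needed few linear programs. We determine how well any method of this kind can exploit an easy problem. Suppose that a given lower bound on the minimum has a proof consisting of $N$ linear programs. An algorithm which sees the polytope only through solutions of linear programs must confirm this bound to a fixed relative tolerance $\varepsilon\le\frac12$. For $n^2\le N\le e^n$, the number of processors needed to finish in polynomially many rounds is $\exp(\Theta(\sqrt{n\log N}))$. Only linear programs are counted, and they may involve the linear variables only through the linear objective term. The lower bound allows randomization, branching and cuts. Every such algorithm also needs $\exp(\Omega(\sqrt n))$ linear programs on some problem which the Phillips–Rosen method, run in another eigenbasis, solves exactly with $2n+3$.

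*Key words*: Global minimization, concave quadratic programming, parallel algorithms, lower bounds.

## 1. Introduction

We study the problem

$$(\mathrm{GQ})\qquad \psi^*=\operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\varphi(x)+d^ty,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^k$, $\Omega$ is a nonempty polytope defined by $m$ inequalities, and $\varphi(x)=c^tx-\frac12x^tQx$ with $Q$ positive definite.

Building on Rosen and Pardalos (1986), Phillips and Rosen (1988) pass to an eigenbasis of $Q$, enclose the feasible values of $x$ in a box, and minimize linear underestimators associated with sub-boxes. Their unit of parallel work is a multiple-cost-row linear program, that is, a batch of linear programs with a common feasible region. Their guarantee for relative tolerance $\varepsilon$ is of order $n(4n/\varepsilon)^{n/2}$ linear programs. For $n=25$ and $\varepsilon=0.001$ this exceeds $10^{64}$, whereas their runs used at most 6300. They also observed that a good incumbent tends to appear early, which leaves the task of proving that it is good.

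These observations suggest seeking a guarantee in terms of the length $N$ of the shortest proof. Perhaps a better choice of basis, branching rule or elimination test would always come within a polynomial of $N$. We show that this is impossible when $\Omega$ is accessed through linear programs in $x$ and $d^ty$, and we find the best possible guarantee. For fixed $\varepsilon\le\frac12$ and $n^2\le N\le e^n$, confirming a bound which has a proof of length $N$ takes

$$\exp\big(\Theta(\sqrt{n\log N})\big)$$

linear programs in the worst case. Moreover, this work can be arranged in polynomially many multiple-cost-row linear programs over $\Omega$ itself. In particular, a subexponential proof can always be replaced by a subexponential and highly parallel search. The upper bound does not count the computation between rounds, and it does not cover the search for a good incumbent.

Earlier approximation schemes, from Vavasis (1992) to Del Pia (2026), give worst case bounds that are exponential in the number of concave directions. For certified Lipschitz optimization, Bachoc, Cesari and Gerchinovitz (2021) give upper and lower bounds for each instance, but these differ by a factor exponential in the dimension. Gläser and Pfetsch (2024) prove computational hardness results for finding small branch and bound trees in integer programming. An exponent of the form $\sqrt{n\log N}$, with an extra logarithm, occurs in resolution proof search (Ben-Sasson and Wigderson, 2001). We know of no published counterpart of our bounds for concave minimization.

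The lower bound combines a hidden distant point, as in oracle bounds for radii (Brieden et al., 2001), with a hidden enclosing polytope, in the spirit of Angluin's (1990) approximate fingerprints. The upper bound rests on an averaging lemma for low rank matrices. Its closest relatives are the rectangle theorem of Lovett (2016), the reweighting theorem of Barak, Kothari and Steurer (2017), and the bounds for set disjointness of Bottesch, Gavinsky and Klauck (2015) and Hunter et al. (2024). We need a version for matrices with entries of both signs, in which the useful entries may be exponentially rare.

Section 2 describes the model. Section 3 proves the lower bound (Theorem 1), and Section 4 proves the averaging lemma. The parallel algorithm is stated in Section 5 and analyzed in Section 6 (Theorems 2 and 3).

## 2. Linear programs and certificates

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is its unit ball. We assume that $Q$ has been diagonalized. Put

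$$K=\{(x,d^ty):(x,y)\in\Omega\}\subset\mathbb R^{n+1},\qquad f(x,t)=\varphi(x)+t,$$

so that $\psi^*=\min_Kf$. Let $R$ be the smallest coordinate box containing $K$. It is found with $2n+2$ linear programs. Following Phillips and Rosen, the scale factor $\Delta\varphi$ is the larger of the ranges of $\varphi(x)$ and of $t$ on $R$.

An algorithm is given $f$, $R$, a number $v$ and a tolerance $\varepsilon$. It learns about $K$ only by solving linear programs. To pose one, it chooses a linear cost and a polyhedron $X\subset\mathbb R^{n+1}$. It receives the lexicographically first minimizer over $K\cap X$, or a report of infeasibility. When $X=\mathbb R^{n+1}$ we call the linear program a *cost row*. With $p$ processors, one *round* consists of at most $p$ linear programs posed simultaneously. All other computation is free.

The algorithm *accepts* by asserting that

$$\psi^*\ge v-\varepsilon\Delta\varphi. \tag{1}$$

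If $v$ is the value of an incumbent, (1) says that the incumbent is $\varepsilon$-approximate. A randomized algorithm is *sound* if it accepts with probability at most $\frac13$ whenever (1) is false.

A *certificate for $v$* is a system of linear inequalities, valid on $K$, such that $f\ge v$ at all points of $R$ which satisfy the system. Its size is the number of inequalities. A certificate of size $N$ can be checked in one round of $N$ cost rows. Branch and bound proofs give certificates by the following lemma.

**Lemma 1.** *Suppose that $N_0$ valid inequalities define a subset of $R$ which is covered by polyhedra $X_1,\dots,X_{N_1}$. Suppose also that for each $j$ there is an affine function $\Gamma_j$ with $\Gamma_j\le f$ on $X_j$ and $\Gamma_j\ge v$ on $K\cap X_j$. Then $v$ has a certificate of size $N_0+N_1$.*

**Proof.** Write $X_j=\{z:Ez\le e\}$. There is a vector $u\ge0$ such that $\Gamma_j(z)+u^t(Ez-e)\ge v$ on $K$. This is linear programming duality if $K\cap X_j\neq\emptyset$, and follows by scaling a Farkas multiplier otherwise. On $X_j$ this inequality implies $f\ge\Gamma_j\ge v$. Adjoin these $N_1$ inequalities to the given ones. □

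In a run of the Phillips–Rosen algorithm, the boxes whose linear programs have value at least the final lower bound cover the initial box. Hence a run with $N$ linear programs, in any eigenbasis and with any branching rule, yields a certificate of size at most $N$ for that bound.

## 3. The lower bound

In this section $d=0$, so we regard $K$ as a subset of $\mathbb R^n$. Let $\mathbf 1$ be the vector of ones, and put

$$f(x)=-\|x\|^2,\qquad x^*=\tfrac12\mathbf 1,\qquad v=f(x^*)=-n/4.$$

The point $x^*$ is feasible in every problem below, so it may be supplied to the algorithm as an incumbent.

**Theorem 1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2n\le N\le e^n$ and $0<\varepsilon\le\frac12$. For every sound algorithm there is a problem such that $\psi^*=v$, the value $v$ has a certificate of size at most $N$, and the probability of acceptance within*

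$$\exp\big(c_0\sqrt{n\log(N/n)}\big)$$

*linear programs is less than $\frac23$. For $N=2n$, there is also an orthonormal eigenbasis in which the Phillips–Rosen algorithm solves this problem with zero gap, using at most $2n+3$ linear programs.*

**Proof.** *Step 1: The enclosing polytope.* We construct $P=\{x:\langle a_j,x\rangle\le1,\ j=1,\dots,N'\}$, with $N'\le N$, and a number $\beta\ge\frac16$ such that

$$\tfrac12\mathbf 1,\ -\tfrac14\mathbf 1\in P\subset\tfrac{\sqrt n}{2}\mathbb B,\qquad \|a_j\|\le1/\beta,\qquad \log N'\le\beta\sqrt n. \tag{2}$$

If $N<10n$, take $P=[-\frac14,\frac12]^n$ and $\beta=\frac14$.

Otherwise put $h=\min\{\lfloor\log_5(N/2n)\rfloor,\lfloor n/400\rfloor\}$. Split $\mathbf 1^\perp$ into $g=\lceil(n-1)/h\rceil\le 2n/h$ orthogonal subspaces of dimension at most $h$. On the unit sphere of each subspace choose a $\frac12$-net with at most $5^h$ points. Define $P$ by

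$$\pm\langle\mathbf 1/\sqrt n,x\rangle+2\sqrt g\,\langle u,x\rangle\le\sqrt n/2\qquad\text{for all net points }u.$$

Then $N'\le2n5^h\le N$ and $\pm\frac12\mathbf 1\in P$. Write $x=x_\parallel+x_\perp$ for the components along and orthogonal to $\mathbf 1$. One of the subspaces carries a component of norm at least $\|x_\perp\|/\sqrt g$, so $2\sqrt g\max_u\langle u,x\rangle\ge\|x_\perp\|$. Thus $\|x_\parallel\|+\|x_\perp\|\le\sqrt n/2$ on $P$. The normalized constraint vectors have norm $2\sqrt{(1+4g)/n}\le6/\sqrt h$, so we take $\beta=\sqrt h/6$. Finally, for large $n$,

$$\log N'\le\log 2n+0.081\sqrt{hn}\le\beta\sqrt n.$$

In both cases $\beta$ is at least an absolute constant times $\sqrt{\log(N/n)}$.

*Step 2: Three kinds of problems.* Put $s=\beta\sqrt n/256$ and $\tau=\sqrt{2s}$. Since $\beta\mathbb B\subset P$, we have $\beta\le\sqrt n/2$. Hence $1\le\tau\le\sqrt n/16$ for large $n$. Choose a polytope $T$ with $\tau\mathbb B\subset T\subset2\tau\mathbb B$, and define

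$$D_0=T\cap[-1,1]^n,\qquad D=\operatorname{conv}(D_0\cup\{x^*\}),$$

$$K_U=D\cap UP,\qquad K_\sigma=\operatorname{conv}(D\cup\{0.9\sigma\}).$$

Here $U$ is uniformly distributed over the orthogonal matrices fixing $\mathbf 1$, and $\sigma$ is uniform on $\{-1,1\}^n$.

For $K_U$, the inequalities of $UP$ form a certificate for $v$, and $x^*$ is optimal. Both $D$ and $K_\sigma$ have enclosing box $[-1,1]^n$ and $\Delta\varphi=n$. For $K_\sigma$ the assertion (1) is false, because $\psi^*\le-0.81n<v-n/2$.

*Step 3: A fixed point of $D$ lies outside $K_U$ with probability at most $e^{-\beta\sqrt n}$.* Since $x^*\in UP$, it suffices by convexity to consider $w\in D_0$. For a constraint vector $a$ of $P$,

$$\langle Ua,w\rangle=\langle a,w_\parallel\rangle+\langle Ua_\perp,w_\perp\rangle.$$

We have $\|2w_\parallel\|\le4\tau\le\sqrt n/4$. By (2), $2w_\parallel\in P$, so the first term is at most $\frac12$.

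A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ exceeds $t>0$ with probability at most $e^{-(n-1)t^2/2}$ (Ball, 1997). Taking $t=\beta/(4\tau)$, we find that the second term exceeds $\frac12$ with probability at most

$$\exp\big(-4(n-1)\beta/\sqrt n\big)\le e^{-2\beta\sqrt n}.$$

The claim follows by summing over the $N'\le e^{\beta\sqrt n}$ constraints.

*Step 4: A fixed linear program has different answers on $D$ and $K_\sigma$ with probability at most $e^{-s}$.* Let $X$ be its polyhedron. Order points first by cost and then lexicographically. Let $Y$ consist of the points of $X$ which strictly precede the answer for $D$, with $Y=X$ if $D\cap X=\emptyset$. The set $Y$ is convex and disjoint from $D$, and the answers differ only if $K_\sigma$ meets $Y$.

We may assume that $Y\ne\emptyset$. Then there is $a\ne0$ such that $\langle a,y\rangle\ge b:=\max_{x\in D}\langle a,x\rangle$ for all $y\in Y$. If $0.9\langle a,\sigma\rangle<b$, then $\langle a,x\rangle<b$ on $K_\sigma\setminus D$, and the answers agree.

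Since $D\supset[-1,1]^n\cap\tau\mathbb B$, convex duality gives a decomposition $a=a'+a''$ with

$$b\ge\|a'\|_1+\tau\|a''\|.$$

Therefore $0.9\langle a,\sigma\rangle\ge b$ requires $a''\ne0$ and $\langle a'',\sigma\rangle\ge\tau\|a''\|$. By Hoeffding's inequality this has probability at most $e^{-\tau^2/2}=e^{-s}$.

*Step 5: Comparing the runs.* Let $p_0$ be the probability that the algorithm accepts $D$ within $e^s/7$ linear programs. For fixed random bits, its linear programs on $D$ do not depend on $\sigma$ or $U$. Step 4 and soundness on $K_\sigma$ give $p_0\le\frac13+\frac17$.

If $K_U$ contains the $2n$ signed unit coordinate vectors and all answers in this part of the run, then it gives the same input and the same answers as $D$. By Step 3, this fails with probability at most $(2n+e^s/7)e^{-\beta\sqrt n}=o(1)$. Thus some $K_U$ is accepted within $e^s/7$ linear programs with probability at most $\frac{10}{21}+o(1)<\frac23$. This proves the first statement.

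For $N=2n$, use the coordinates $x'=U^tx$. They come from an eigenbasis, since $Q=2I$. In these coordinates $K_U$ lies in $[-\frac14,\frac12]^n$ and contains $\frac14\mathbb B$ and $\frac12\mathbf 1$. Its enclosing box is therefore exactly this cube. The initial linear underestimator is

$$\Gamma(x')=-\tfrac14\sum_{i=1}^nx_i'-\tfrac n8.$$

Its unique minimizer is $\frac12\mathbf 1$, where $\Gamma=f=-n/4$. One linear program after the construction of the box closes the gap. □

These problems have short descriptions. By Ben-Tal and Nemirovski (2001), $T$ can be taken to be the projection of a polytope with $O(n)$ variables and inequalities. Hence each $K_U$ arises from a problem with $k=O(n)$ and $m=O(N)$.

## 4. Averaging a family of inequalities

The algorithm will hold many candidate inequalities and many points which it wants to cut off. Testing candidates individually is too slow, so it tests averages. A suitable average either cuts off many points or exposes many candidates as invalid. This section constructs such averages.

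Let $\mathcal A$ and $\mathcal Z$ be finite sets, and let

$$S(a,z)=\langle u(a),w(z)\rangle,\qquad u(a),w(z)\in\mathbb R^r,\qquad \|u(a)\|,\|w(z)\|\le B,$$

where $B\ge1$. For distributions $\mu$ on $\mathcal A$ and $\nu$ on $\mathcal Z$, write $S(\mu,\nu)=\sum_{a,z}\mu(a)\nu(z)S(a,z)$. For a distribution $\pi$ on $\mathcal A\times\mathcal Z$ with marginals $\mu,\nu$, put

$$G(\pi)=S(\mu,\nu),\qquad I(\pi)=\mathrm{KL}(\pi\,\|\,\mu\times\nu),$$

where KL is relative entropy. Thus $I$ is mutual information. Inequalities between distributions are pointwise.

Throughout this section $\pi_0$ is a distribution with marginals $\mu_0,\nu_0$ such that

$$S\le0\text{ on the support of }\pi_0,\qquad I(\pi_0)\le\Lambda. \tag{3}$$

Fix $0<\gamma\le\frac12$, and put $\ell=\log(1/\gamma)$ and $L=\Lambda+\log(rB/\gamma)$.

**Lemma 2.** *If $G(\pi_0)\le1$, there are distributions $\mu\le M\mu_0$ and $\nu\le M\nu_0$ with $S(\mu,\nu)\le\gamma$. Here $M$ depends only on $r,B,\gamma,\Lambda$, and $\log M=O(\sqrt{r\ell L}+L)$.*

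**Proof.** Note that $L\ge\ell\ge\log2$. Define

$$\theta=\min\{r,L/\ell\},\quad \eta=\tfrac12\sqrt{\theta/r},\quad \zeta=\Big(\frac{\gamma}{10rB}\Big)^8,\quad M_0=e^{60L/\eta},\quad M=M_0/\zeta.$$

Since $L/\eta=2\max\{L,\sqrt{r\ell L}\}$, the number $M$ has the stated size. Suppose that the conclusion fails. Then $G>\gamma$ on the compact set of distributions $\pi\le M_0\pi_0$. Let $\pi$ minimize

$$\Phi(\pi)=I(\pi)+\eta\,\mathrm{KL}(\pi\|\pi_0)+\theta\log G(\pi)$$

on this set. From now on $\mu,\nu,G$ and all expectations refer to $\pi$, and we work on its support. Comparison with $\pi_0$ gives

$$I(\pi)+\eta\,\mathrm{KL}(\pi\|\pi_0)\le\Lambda+\theta\ell\le2L. \tag{4}$$

Let $F$ be the set of pairs at which $\pi=M_0\pi_0$. We show that $F$ has very small mass, and then find a feasible direction of negative curvature.

*Step 1: The first order condition.* Put $S_a=\sum_z\nu(z)S(a,z)$ and $S_z=\sum_a\mu(a)S(a,z)$. The set $\{a:S_a<0\}$ has $\mu_0$-mass less than $1/M$. Otherwise $\mu_0$ conditioned on this set, together with $\nu$, would satisfy the conclusion. Since $\mu\le M_0\mu_0$, and by symmetry,

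$$\pi(S_a<0)\le\zeta,\qquad\pi(S_z<0)\le\zeta. \tag{5}$$

If $\mathbb EY=0$, the derivative of $\Phi((1+tY)\pi)$ at $t=0$ is $\mathbb E[YV]$, where

$$V=\log\frac{\pi}{\mu\times\nu}+\eta\log\frac\pi{\pi_0}+\frac\theta G(S_a+S_z).$$

Mass can be moved from any pair to any pair outside $F$. Hence $V$ equals its maximum $V^*$ everywhere outside $F$.

For any distribution $\pi'$, we have $\pi(\log(\pi/\pi')\le-t)\le e^{-t}$. The negative part of $\log(\pi/\pi')$ therefore has mean at most 1. With (4), this gives $\pi(F)\log M_0\le2L/\eta+1$, so $\pi(F)\le\frac12$. With (5), it bounds the mean of the negative part of $V$ by

$$1+\eta+2\zeta\theta B^2/\gamma\le2.$$

Also $0\le\mathbb EV\le2L+2\theta\le5L$. Consequently $V^*\le10L+4$.

At a pair in $F$ with $S_a,S_z\ge0$, we now have

$$\log\frac\pi{\mu\times\nu}\le V^*-60L\le4-50L\le\log\zeta.$$

Such pairs have total mass at most $\zeta$. Together with (5), this proves

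$$\pi(F)\le3\zeta. \tag{6}$$

*Step 2: The second order condition.* Put $U=u(a)-\mathbb Eu$ and $W=\mathbb Ew-w(z)$. If $\mathbb EY=0$, the marginals of $(1+tY)\pi$ are $(1+t\,\mathbb E[Y|a])\mu$ and $(1+t\,\mathbb E[Y|z])\nu$. Since $(\log G)''\le G''/G$, the second derivative of $\Phi((1+tY)\pi)$ at zero is at most

$$H(Y)=(1+\eta)\mathbb EY^2-\mathbb E\big(\mathbb E[Y|a]\big)^2-\mathbb E\big(\mathbb E[Y|z]\big)^2-\frac{2\theta}G\big\langle\mathbb E[YU],\mathbb E[YW]\big\rangle.$$

If $Y$ also vanishes on $F$, then small $t$ of either sign is feasible. Thus

$$H(Y)\ge0\quad\text{whenever }\mathbb EY=0\text{ and }Y=0\text{ on }F. \tag{7}$$

*Step 3: A direction of negative curvature.* We use a regularized form of Hotelling's (1936) canonical correlations. Put $\xi=\gamma/(28rB)$ and

$$\Sigma_1=\mathbb E[UU^t]+\xi^2I_r,\qquad\Sigma_2=\mathbb E[WW^t]+\xi^2I_r,\qquad C=\mathbb E[UW^t].$$

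By (3), $\operatorname{tr}C=G-\mathbb ES\ge G$. Take a singular value decomposition

$$\Sigma_1^{-1/2}C\,\Sigma_2^{-1/2}=\sum_{i=1}^r\kappa_ip_iq_i^t.$$

Then $\operatorname{tr}C=\sum_i\kappa_i\omega_i$, where $\omega_i=\langle\Sigma_1^{1/2}p_i,\Sigma_2^{1/2}q_i\rangle$. Choose an index with $\kappa_i\omega_i\ge G/r$ and drop the subscript. Both $\kappa$ and $\omega$ are positive. Define

$$g=\langle\Sigma_1^{-1/2}p,U\rangle,\qquad h=\langle\Sigma_2^{-1/2}q,W\rangle,\qquad Y=g+h.$$

These functions have mean zero, with $\mathbb Eg^2\le1$, $\mathbb Eh^2\le1$ and $\mathbb E[gh]=\kappa\le1$. Since $g$ depends only on $a$ and $h$ only on $z$,

$$\mathbb E\big(\mathbb E[Y|a]\big)^2\ge\mathbb Eg^2+2\kappa,\qquad\mathbb E\big(\mathbb E[Y|z]\big)^2\ge\mathbb Eh^2+2\kappa.$$

Also $\mathbb EY^2=\mathbb Eg^2+\mathbb Eh^2+2\kappa\le4$. The first three terms of $H(Y)$ therefore sum to at most $4\eta-2\kappa$.

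For the last term, we have

$$\mathbb E[YU]=(1+\kappa)\Sigma_1^{1/2}p-\xi^2\Sigma_1^{-1/2}p,$$

and the analogous formula for $\mathbb E[YW]$. In each formula the first vector has norm at most $3B$ and the second has norm at most $\xi$. Hence $\langle\mathbb E[YU],\mathbb E[YW]\rangle\ge\omega-7B\xi$. It follows that

$$H(Y)\le4\eta-2\kappa-\frac{2\theta}{r\kappa}+\frac\theta{2r}\le4\eta-8\eta+\eta=-3\eta. \tag{8}$$

*Step 4: Making the direction feasible.* Let $Y'$ equal $Y-\mathbb E[Y|F^c]$ outside $F$ and zero on $F$. This is an orthogonal projection of $Y$ in $L_2(\pi)$, so $\|Y+Y'\|_{L_2}\le4$. Since $|Y|\le4B/\xi$, (6) gives $|\mathbb E[Y|F^c]|\le24\zeta B/\xi$, and then

$$\|Y-Y'\|_{L_2}\le12B\sqrt\zeta/\xi.$$

The quadratic form $H$ has norm at most $2+2\theta B^2/\gamma\le4rB^2/\gamma$ on $L_2(\pi)$. Therefore

$$|H(Y')-H(Y)|\le5376\,r^2B^4\gamma^{-2}\sqrt\zeta<\frac1{2\sqrt r}\le\eta.$$

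By (8), $H(Y')<0$. This contradicts (7). □

For parallel use we need many such pairs, with little overlap between them.

**Lemma 3.** *If $G(\pi_0)\le\frac12$, there are pairs of distributions $(\mu_j,\nu_j)$, $j=1,\dots,J$, with $\log J=O(\sqrt{r\ell L}+L)$, such that*

$$S(\mu_j,\nu_j)\le\gamma\ \text{ for all }j,\qquad\frac1J\sum_{j=1}^J\mu_j\le32B^2\mu_0,\qquad\frac1J\sum_{j=1}^J\nu_j\le32B^2\nu_0.$$

**Proof.** Let $M$ be the number in Lemma 2 with $2\Lambda+2$ in place of $\Lambda$. Put $\chi=1/(16B^2)$ and $J=\lceil2\chi M\rceil$. We construct the pairs successively.

Before step $j$, call $a$ *overloaded* if $\sum_{1\le i<j}\mu_i(a)>2M\mu_0(a)$, and define overloaded $z$ in the same way. Each overloaded set has mass at most $(j-1)/(2M)\le\chi$ under the corresponding marginal of $\pi_0$. Let $\pi'$ be $\pi_0$ conditioned on the event $E$ that neither coordinate is overloaded. Then $\pi_0(E)\ge1-2\chi\ge\frac12$.

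The chain rule for mutual information gives $\pi_0(E)I(\pi')\le I(\pi_0)+\log2$, so $I(\pi')\le2\Lambda+2$. Conditioning moves the mean of each of $u,w$ by at most $4\chi B$. Hence $G(\pi')\le\frac12+8\chi B^2=1$.

Lemma 2, applied to $\pi'$, gives $\mu_j\le2M\mu_0$ and $\nu_j\le2M\nu_0$ which vanish on the overloaded sets and satisfy $S(\mu_j,\nu_j)\le\gamma$. The accumulated sums therefore never exceed $4M\mu_0$ and $4M\nu_0$. Finally, $4M/J\le32B^2$. □

## 5. The parallel algorithm

We first choose coordinates in which $K$ is well rounded. Its affine hull is found with $O(n)$ cost rows: repeatedly maximize and minimize a linear function which is constant on the points found so far and independent of the equations found so far. Let $q\le n+1$ be the dimension of $K$. The case $q=0$ is trivial, so assume $q\ge1$.

Awerbuch and Kleinberg (2008) show that, for a compact set spanning $\mathbb R^q$, $O(q^2\log2q)$ linear optimizations find a basis inside the set in which every point of the set has coordinates in $[-2,2]$. Apply this after translating a point of $K$ to the origin. In the resulting coordinates $K$ contains the standard simplex and lies in $[-2,2]^q$.

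Let $O$ be the intersection of this cube with $R$, inside the affine hull of $K$. Move the origin to the center of the ball inscribed in the simplex, and divide lengths by $3\sqrt q$. We obtain

$$\rho\mathbb B\subset K\subset O\subset\mathbb B,\qquad O\subset R,\qquad\rho=\frac1{6(n+1)^{3/2}}. \tag{9}$$

All further work takes place in these coordinates.

Put $\delta=\varepsilon/16$ and $\alpha=\delta\rho^3/2048$. Fix a $\delta\rho$-net $\mathcal N\subset\mathbb B$ and a $(\delta\rho/16)$-net $\mathcal A\subset\rho^{-1}\mathbb B$ of these two balls. By the usual volume estimate, we may take $\log|\mathcal N|$ and $\log|\mathcal A|$ to be $O(n\log(n/\varepsilon))$. A vector $a\in\mathcal A$ represents the candidate inequality $s_a(z):=1-\langle a,z\rangle\ge0$.

**Alg($v,\varepsilon,N$)**

1. Construct the coordinates and the polytope $O$ in (9).

2. *(Major iteration.)* Set $\mathcal Z:=\{z\in\mathcal N\cap O:f(z)<v-\frac12\varepsilon\Delta\varphi\}$. If $\mathcal Z=\emptyset$, accept. Otherwise let $\nu_0$ be uniform on $\mathcal Z$, let $\bar z$ be its mean, and set $z_1:=0$.

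3. While $t:=\|\bar z-z_1\|>\rho$, do the following. Put $g:=(\bar z-z_1)/t$ and find a maximizer $z'$ of $\langle g,\cdot\rangle$ over $K$. If $\langle g,\bar z-z'\rangle\ge\rho/2$, add $\langle g,z\rangle\le\langle g,z'\rangle$ to $O$ and go to 2. Otherwise set $z_1:=z_1+(t^2/8)(z'-z_1)$.

4. Set $z_0:=z_1/2$ and $\mathcal L:=\{a\in\mathcal A:s_a(z_1)\ge0\}$. For $a\in\mathcal L$ define
$$\hat s_a(z):=s_a(z)/s_a(z_0),\qquad S(a,z):=\tfrac15\big(\hat s_a(z)+\delta/2\big).$$

5. *(Minor iteration.)* Let $\mathcal C$ be the set of distributions $\pi$ on $\mathcal L\times\mathcal Z$ which have second marginal $\nu_0$, are supported on $\{S\le0\}$, and satisfy $I(\pi)\le\log N$. If $\mathcal C=\emptyset$, stop without accepting. Otherwise choose $\pi_0\in\mathcal C$ whose first marginal $\mu_0$ has maximum entropy.

6. Apply Lemma 3 to $\pi_0$ with $\gamma=\delta/20$. In one round, solve the multiple-cost-row linear program
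$$(\mathrm{MCR})\qquad\min_{z\in K}\ F_j(z):=\sum_a\mu_j(a)\hat s_a(z),\qquad j=1,\dots,J,$$
and denote the solutions by $z^{(j)}$.

7. For each $j$, if $F_j(z^{(j)})<-\delta/8$, delete from $\mathcal L$ all $a$ with $s_a(z^{(j)})<0$. Otherwise add $F_j(z)\ge-\delta/8$ to $O$.

8. If at least a fraction $\alpha$ of $\mathcal Z$ lies outside $O$, go to 2. Otherwise go to 5.

Step 3 is a form of Gilbert's (1966) nearest point method. The deletion of candidates follows the halving idea in learning theory (Littlestone, 1988), with entropy as the measure of progress.

We check that the steps are well defined. The points $z_1$ and $z_0$ lie in $K$. For $a\in\mathcal L$,

$$s_a(z_0)=\tfrac12\big(1+s_a(z_1)\big)\ge\tfrac12,\qquad s_a(\bar z)\le s_a(z_1)+1=2s_a(z_0). \tag{10}$$

Thus $|\hat s_a|\le4/\rho$ on $\mathbb B$, and $S(a,\bar z)\le\frac12$. Since $S$ is affine in $z$, we get $G(\pi_0)\le\frac12$. With $w(z)=(1,z)$, the hypotheses of Lemma 3 hold for

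$$r=q+1,\qquad B=1/\rho,\qquad\Lambda=\log N. \tag{11}$$

Finally, $\mathcal C$ is compact. It is also convex, because mutual information is convex when one marginal is fixed.

## 6. Convergence analysis

**Theorem 2.** *Let $0<\varepsilon\le\frac12$ and $1\le N\le e^n$. The algorithm accepts only when it has found a certificate for $v-\varepsilon\Delta\varphi$, and it accepts whenever $v$ has a certificate of size at most $N$. It uses $(n/\varepsilon)^{O(1)}$ rounds, each consisting of at most*

$$\exp\Big(O\big(\sqrt{n\log(1/\varepsilon)\log(Nn/\varepsilon)}\big)\Big)$$

*cost rows. The implied constants are absolute.*

**Proof.** For $z,z'\in R$, the function $g(t)=f(z+t(z'-z))$ is a concave quadratic with range at most $2\Delta\varphi$ on $[0,1]$. Hence $g'(0)=4g(\frac12)-3g(0)-g(1)\le8\Delta\varphi$. By concavity,

$$f((1-\delta)z+\delta z')\le f(z)+\tfrac12\varepsilon\Delta\varphi. \tag{12}$$

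*Acceptance is correct.* Every inequality added to $O$ is valid on $K$. Suppose that some $z\in O$ has $f(z)<v-\varepsilon\Delta\varphi$. By (9) and (12), the ball $(1-\delta)z+\delta\rho\mathbb B$ lies in $O$, and $f<v-\frac12\varepsilon\Delta\varphi$ on it. This ball contains a point of $\mathcal N$, so $\mathcal Z\ne\emptyset$. At acceptance, therefore, the inequalities of $O$ certify $v-\varepsilon\Delta\varphi$.

*A certificate prevents a stop in step 5.* Take a certificate for $v$ of size at most $N$, and discard inequalities which are constant on the affine hull of $K$. By (9), each remaining one can be written as $s_{a^*}\ge0$ with $\|a^*\|\le1/\rho$.

Put $\xi=\delta\rho/16$. For each $a^*$ choose $a\in\mathcal A$ of the form $a=(1-\xi)a^*+\xi e$ with $\|e\|\le1$. Since $K\subset\mathbb B$, the inequality $s_a\ge0$ is valid on $K$. Thus $a$ always belongs to $\mathcal L$. Moreover, $|s_a-s_{a^*}|\le2\xi/\rho=\delta/8$ on $\mathbb B$.

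Let $z\in\mathcal Z$. By (12), the point $(1-\delta)z+\delta z_0\in R$ has $f<v$, so it violates some inequality $s_{a^*}\ge0$. For the corresponding $a$, (10) gives

$$(1-\delta)s_a(z)+\delta s_a(z_0)<\delta/8\le\tfrac14\delta s_a(z_0).$$

Hence $\hat s_a(z)\le-\delta/2$, that is, $S(a,z)\le0$. Pair each $z$ with such an $a$. The resulting distribution uses at most $N$ values of $a$, so its mutual information is at most $\log N$. It belongs to $\mathcal C$.

*The length of step 3.* Suppose that step 3 adds an inequality. The function $\langle g,z-z'\rangle$ is at most 2 on $\mathcal Z$ and has mean at least $\rho/2$. The inequality therefore removes at least a fraction $\rho/4\ge\alpha$ of $\mathcal Z$.

Otherwise $\langle g,z'-z_1\rangle\ge t/2$, and the new squared distance to $\bar z$ is at most

$$t^2-\frac{t^4}8+\frac{t^4}{16}\le t^2-\frac{\rho^4}{16}.$$

Thus step 3 takes $O(\rho^{-4})$ rounds in each major iteration.

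*Progress in a minor iteration.* Recall that $|\hat s_a|\le4/\rho$ on $\mathbb B$. If $F_j(z^{(j)})<-\delta/8$, the candidates violated by $z^{(j)}$ have $\mu_j$-mass at least $\delta\rho/32$.

In the other case, $S(\mu_j,\nu_j)\le\delta/20$ shows that $F_j$ has mean at most $-\delta/4$ under $\nu_j$. The points which violate $F_j\ge-\delta/8$ then have $\nu_j$-mass at least $\delta\rho/32$.

One of these cases occurs for at least half of the indices. By the two averaged inequalities in Lemma 3, either the deleted candidates have $\mu_0$-mass at least

$$\frac{\delta\rho/64}{32/\rho^2}=\alpha,$$

or the points outside $O$ have $\nu_0$-mass at least $\alpha$. In the latter case the major iteration ends.

*The number of iterations.* Suppose that step 5 is repeated within a major iteration and produces a new first marginal $\mu'$. The new set $\mathcal C$ is contained in the old one. By convexity and the choice of $\mu_0$, the entropy $\operatorname{Ent}((1-t)\mu_0+t\mu')$ has a nonpositive right derivative at zero. This gives Csiszár's (1975) inequality

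$$\operatorname{Ent}(\mu_0)-\operatorname{Ent}(\mu')\ge\mathrm{KL}(\mu'\|\mu_0).$$

The support of $\mu'$ has $\mu_0$-mass at most $1-\alpha$, so the right side is at least $-\log(1-\alpha)\ge\alpha$. A major iteration therefore contains at most $1+\alpha^{-1}\log|\mathcal A|$ executions of step 6.

Each completed major iteration removes at least a fraction $\alpha$ of $\mathcal Z$. There are consequently at most $2+\alpha^{-1}\log|\mathcal N|$ major iterations. Including steps 1 and 3, the number of rounds is $(n/\varepsilon)^{O(1)}$.

Finally, (11) gives $r=O(n)$, $\ell=O(\log(1/\varepsilon))$ and $L=O(\log(Nn/\varepsilon))$. Since $N\le e^n$, we have $L=O(n\ell)$, and so $L=O(\sqrt{n\ell L})$. The bound on the number of cost rows follows from Lemma 3. □

The two bounds now determine the number of processors.

**Theorem 3.** *Fix $0<\varepsilon\le\frac12$. There are constants $c_1>0$ and $C_\varepsilon$ such that the following holds in the model of Section 2, for all large $n$ and all $n^2\le N\le e^n$. Consider sound algorithms which must accept, with probability at least $\frac23$, whenever $v$ has a certificate of size at most $N$.*

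*(a) With $\exp(C_\varepsilon\sqrt{n\log N})$ processors, polynomially many rounds in $n$ suffice.*

*(b) With at most $\exp(c_1\sqrt{n\log N})$ processors, more than $\exp(c_1\sqrt{n\log N})$ rounds are needed in the worst case.*

**Proof.** Part (a) follows from Theorem 2. For (b), use Theorem 1 with $\log(N/n)\ge\frac12\log N$, and take $c_1=c_0/3$. □

## 7. Conclusions

As long as the feasible region is accessed as in Section 2, no choice of basis, branching rule or elimination test makes the Phillips–Rosen method polynomial in the length of the shortest proof. At fixed tolerance and for $n^2\le N\le e^n$, the best possible number of linear programs is $\exp(\Theta(\sqrt{n\log N}))$. Their multiple-cost-row form of parallelism attains this number in polynomially many rounds, with no added constraints.

Two quantitative questions remain. At $N=2n$ the exponent lies between $\sqrt n$ and $\sqrt{n\log n}$, up to constants. We have also not shown that the dependence on $\varepsilon$ in Theorem 2 is optimal.
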